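# A short proof of the viscous approximation theorem for the optimal control of non-convex rate-independent systems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal control of a rate-independent system in $\mathbb R^n$ by loads in $H^1$, with an end time objective. The energy is linear in the load. Its remaining part is of class $C^2$, grows at least quadratically, and need not be convex. Knees, Meyer and Sievers proved that global minimizers of the viscously regularized problems accumulate at global minimizers of the problem posed for normalized parametrized BV solutions, provided that the physical time of one optimal solution advances at a rate bounded away from zero. We give a short, self-contained proof of this theorem. The recovery sequence uses the load to cancel the nonlinearity, so that a single monotonicity estimate yields its convergence. The vanishing viscosity limit is taken in relations that are linear in the derivatives. An appendix shows that the assumption on the optimal solution can be dropped if the Hessian of the energy is locally Lipschitz continuous, as it is in the original theorem.

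## 1 Introduction

This paper concerns the control of the rate-independent system

$$0\in\partial\mathcal R(\dot z)+\nabla_z\mathcal I(\ell,z),\qquad z(0)=z_0, \tag{RIS}$$

in $\mathbb R^n$ through the load $\ell$. Here $\mathcal R$ is a positively 1-homogeneous dissipation potential and $\mathcal I(\ell,z)=\mathcal E(z)-\langle\ell,z\rangle$ is the energy. When $\mathcal E$ is not convex, solutions may jump and need not be unique. The jumps can be resolved by considering the viscous system

$$0\in\partial\mathcal R(\dot z)+\varepsilon\dot z+\nabla_z\mathcal I(\ell,z),\qquad z(0)=z_0, \tag{RIS$_\varepsilon$}$$

parametrizing its trajectories by a suitable arc length, and letting $\varepsilon\searrow0$. This leads to *normalized parametrized balanced viscosity (BV) solutions* $(S,\hat t,\hat z)$, in which the physical time $\hat t$ and the state $\hat z$ depend on a parameter $s\in[0,S]$; see Definition 3.2. Knees, Meyer and Sievers [KMS21] studied the problem

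$$\left.\begin{aligned}\min\quad&J(S,\hat z,\ell):=j(\hat z(S))+\tfrac\beta2\|\ell\|_{H^1}^2\\ \text{s.t.}\quad&\ell\in H^1(0,T;\mathbb R^n),\\ &(S,\hat t,\hat z)\text{ is a normalized parametrized BV solution for }\ell,\\ &-\nabla_z\mathcal I(\ell(0),z_0)\in\partial\mathcal R(0),\quad-\nabla_z\mathcal I(\ell(T),\hat z(S))\in\partial\mathcal R(0).\end{aligned}\right\}\tag{OCP}$$

Their main result [KMS21, Theorem 6.3] assumes that some global minimizer of (OCP) satisfies $\hat t'\ge\delta>0$. It states that global minimizers of the viscous control problems have weak accumulation points, that each of these solves (OCP), and that the corresponding controls converge strongly. We reprove it in full as Theorem 5.1, under the slightly weaker conditions on the data listed in Section 2.

As in [KMS21], there are two tasks.

1. *Limits of viscous solutions must be BV solutions.* Along a viscous trajectory, the dissipation rate equals $\langle w,\dot z\rangle$, where $w=\ell-\nabla\mathcal E(z)$. The conditions defining a BV solution can therefore be written as relations that are linear in $(\hat t',\hat z')$ and have uniformly convergent coefficients. Such relations pass directly to weak limits. We need no lower semicontinuity theorem for the dissipation, and the energy identity and the normalization do not have to be recovered afterwards.

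2. *An optimal pair $(\ell,z)$ must be approximated by viscous pairs* (reverse approximation). We use the load
$$\ell_\varepsilon=\ell+\nabla\mathcal E(z_\varepsilon)-\nabla\mathcal E(z)-(z_\varepsilon-z). \tag{1.1}$$
It removes $\nabla\mathcal E(z_\varepsilon)$ from the viscous equation. The monotonicity of $\partial\mathcal R$ then gives one inequality, (4.3), which contains both the strong convergence and the end time estimate. In [KMS21, Section 5 and Appendix B], this step requires a convexification of the energy, time-differentiated versions of both state equations, and a uniqueness theorem for uniformly convex energies. None of these is used here.

Several ingredients come from earlier work. The reparametrization goes back to [EM06]. The contact potential $\mathfrak p$ and the description of solutions through the equality $\mathfrak p(v,w)=\langle w,v\rangle$ are due to [MRS12]. Reverse approximation was studied for energetic solutions in [MR09], and the existence of optimal controls for parametrized BV solutions in [KT18]. The idea of correcting the load by a feedback term is from [KMS21], where that term is a large multiple of $z-z_\varepsilon$. Our concluding comparison of objective values is the standard one, also used there. The cancellation in (1.1) is an instance of what control theory calls feedback linearization. It leaves the Yosida regularization of a sweeping process, for which (4.3) is a classical estimate; see [Bre73, Chapter III] and, closest to our form, [MMW20, Proposition 3.5]. Our contribution to the second task is the reduction of the non-convex problem to this estimate. Viscous approximation for non-convex energies is also the subject of the dissertation [And25]. We have not been able to consult its text, so our comparisons refer to [KMS21]. No result of these works is assumed below: the proofs use only textbook analysis.

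**Plan of the paper.** Section 2 lists the hypotheses. Sections 3 and 4 carry out the two tasks, and Section 5 deduces the theorem. Appendix A, which the proof of the theorem does not use, extends the construction to solutions with jumps when $\nabla^2\mathcal E$ is locally Lipschitz continuous. This removes the condition $\hat t'\ge\delta$ from [KMS21, Theorem 6.3]. Weakening that condition was left open in [KMS21, Remark 6.4].

## 2 Notation and standing assumptions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|\cdot\|_\infty$ for the supremum norm. The space $H^1:=H^1(0,T;\mathbb R^n)$ is normed by $\|\ell\|_{H^1}^2=\|\ell\|_{L^2}^2+\|\dot\ell\|_{L^2}^2$. Weak convergence in $H^1$ and weak-$*$ convergence in $W^{1,\infty}$ both imply uniform convergence. The following hypotheses hold throughout.

**Energy.** We have $\mathcal I(\ell,z)=\mathcal E(z)-\langle\ell,z\rangle$, where, for some $\gamma,\kappa>0$,

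$$\mathcal E\in C^2(\mathbb R^n),\qquad\mathcal E(z)\ge\gamma|z|^2-\kappa\quad\text{for all }z\in\mathbb R^n. \tag{2.1}$$

This follows from [KMS21, Assumption 5.1(a)], since the lower bound is condition (2.2) of that paper at $\ell=0$. For a load $\ell$ and a state $z$, we denote the *driving force* by

$$w:=-\nabla_z\mathcal I(\ell,z)=\ell-\nabla\mathcal E(z).$$

It carries the same indices and accents as $\ell$ and $z$.

**Dissipation.** The function $\mathcal R:\mathbb R^n\to[0,\infty]$ is proper, convex, lower semicontinuous and positively 1-homogeneous, with $\mathcal R(v)\ge c_{\mathcal R}|v|$ for some $c_{\mathcal R}>0$. The set $K:=\partial\mathcal R(0)$ is closed and convex, contains $0$, and may be unbounded. Let $\Pi$ be the projection onto $K$ and put $d(w):=|w-\Pi w|=\operatorname{dist}(w,K)$. Recall that

$$\mathcal R(v)=\sup_{\xi\in K}\langle\xi,v\rangle,\qquad\partial\mathcal R(v)=\{\xi\in K:\langle\xi,v\rangle=\mathcal R(v)\}. \tag{2.2}$$

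In particular, $\partial\mathcal R$ is monotone and $\partial\mathcal R(\alpha v)=\partial\mathcal R(v)$ for $\alpha>0$.

**Initial state and end time.** The vector $z_0\in\mathbb R^n$ and the time $T>0$ are fixed.

**Data in the optimization problem.** We assume that $\beta>0$ and that $j:\mathbb R^n\to\mathbb R$ is continuous and bounded below.

## 3 Analysis of the state system

The *contact potential* is $\mathfrak p(v,w):=\mathcal R(v)+|v|\,d(w)$. By (2.2),

$$\mathfrak p(v,w)=\sup_{\xi\in K,\ |u|\le1}\langle\xi+d(w)u,v\rangle\ \ge\ \langle w,v\rangle, \tag{3.1}$$

where the inequality holds because $w=\Pi w+d(w)u$ for some $|u|\le1$.

### 3.1 The viscous system

By (2.2), the vector $\xi=w-\varepsilon v$ belongs to $\partial\mathcal R(v)$ if and only if $\xi\in K$ and $\langle\zeta-\xi,w-\xi\rangle\le0$ for all $\zeta\in K$. This characterizes $\xi=\Pi w$, so

$$w-\varepsilon v\in\partial\mathcal R(v)\iff\varepsilon v=w-\Pi w. \tag{3.2}$$

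Hence (RIS$_\varepsilon$) is the ordinary differential equation

$$\varepsilon\dot z=w-\Pi w,\qquad w=\ell-\nabla\mathcal E(z),\qquad z(0)=z_0. \tag{3.3}$$

Let $z$ be an absolutely continuous solution on $[0,T]$ for a load $\ell\in H^1$. Then $z\in C^1$, hence $w\in H^1$, and hence $z\in H^2$ because $\Pi$ is Lipschitz continuous. From (3.2) and (2.2) we obtain

$$d(w)=\varepsilon|\dot z|,\qquad\mathfrak p(\dot z,w)=\langle w-\varepsilon\dot z,\dot z\rangle+\varepsilon|\dot z|^2=\langle w,\dot z\rangle. \tag{3.4}$$

The *reparametrization* $(S,\hat t,\hat z)$ of $z$ is defined by

$$s(t):=t+\int_0^t\mathfrak p(\dot z,w)\,\mathrm dr,\qquad S:=s(T),\qquad\hat t:=s^{-1},\qquad\hat z:=z\circ\hat t. \tag{3.5}$$

By (3.4), $s$ is of class $C^1$ with $\dot s\ge1$, so $\hat t$ and $\hat z$ are of class $C^1$ on $[0,S]$. We extend both by their final values beyond $S$.

**Lemma 3.1** (A priori bound). *For each $L>0$ there is a constant $C_L$, independent of $\varepsilon$, such that every solution of (RIS$_\varepsilon$) with $\|\ell\|_{H^1}\le L$ satisfies $\|z\|_\infty+S\le C_L$.*

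*Proof.* By (3.4) and integration by parts,

$$\mathcal E(z(t))+\int_0^t\mathfrak p(\dot z,w)\,\mathrm dr=\mathcal E(z_0)+\int_0^t\langle\ell,\dot z\rangle\,\mathrm dr\le\mathcal E(z_0)+\big(2\|\ell\|_\infty+\|\dot\ell\|_{L^1}\big)\|z\|_\infty .$$

Since $\mathfrak p\ge0$, (2.1) gives $\gamma\|z\|_\infty^2\le\kappa+\mathcal E(z_0)+CL\|z\|_\infty$ with $C$ depending only on $T$. This bounds $\|z\|_\infty$. Taking $t=T$ then bounds $S$. $\square$

### 3.2 Normalized parametrized BV solutions and the vanishing viscosity limit

**Definition 3.2.** *Let $\ell\in H^1$, $S>0$ and $(\hat t,\hat z)\in W^{1,\infty}(0,S;\mathbb R\times\mathbb R^n)$. The triple $(S,\hat t,\hat z)$ is a normalized parametrized BV solution for $\ell$ if*

$$\hat t(0)=0,\qquad\hat t(S)=T,\qquad\hat z(0)=z_0,\qquad\hat t'\ge0\ \text{ a.e.}, \tag{3.6}$$

*and if, with $\hat\ell:=\ell\circ\hat t$ and $\hat w=\hat\ell-\nabla\mathcal E(\hat z)$,*

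$$\hat t'+\mathfrak p(\hat z',\hat w)=1,\qquad\hat t'\,d(\hat w)=0\qquad\text{a.e. in }(0,S), \tag{3.7}$$

$$\mathcal I(\hat\ell(s),\hat z(s))+\int_0^s\mathfrak p(\hat z',\hat w)\,\mathrm dr=\mathcal I(\ell(0),z_0)-\int_0^s\langle\hat\ell',\hat z\rangle\,\mathrm dr\qquad\text{for all }s\in[0,S]. \tag{3.8}$$

This is [KMS21, Definition 3.6], with the condition $\hat t(0)=0$, which is implicit there, written out.

Assume (3.6). Since $\hat t$ is monotone and Lipschitz continuous, $\hat\ell$ is absolutely continuous, and

$$\tfrac{\mathrm d}{\mathrm ds}\mathcal I(\hat\ell,\hat z)=-\langle\hat w,\hat z'\rangle-\langle\hat\ell',\hat z\rangle\quad\text{a.e.}$$

Thus (3.8) says that $\mathfrak p(\hat z',\hat w)$ and $\langle\hat w,\hat z'\rangle$ have the same integral over every interval $(0,s)$. Consequently, (3.7) and (3.8) together are equivalent to

$$\hat t'+\langle\hat w,\hat z'\rangle=1,\qquad\hat t'\,d(\hat w)=0,\qquad\mathfrak p(\hat z',\hat w)=\langle\hat w,\hat z'\rangle\qquad\text{a.e. in }(0,S). \tag{3.9}$$

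**Proposition 3.3** (Vanishing viscosity limit). *Let $\varepsilon_k\searrow0$ and $\ell_k\rightharpoonup\ell$ in $H^1$. Let $z_k$ solve (RIS$_{\varepsilon_k}$) with load $\ell_k$, and let $(S_k,\hat t_k,\hat z_k)$ be its reparametrization. Then, along a subsequence,*

$$S_k\to S,\qquad(\hat t_k,\hat z_k)\overset{*}{\rightharpoonup}(\hat t,\hat z)\quad\text{in }W^{1,\infty}(0,S;\mathbb R\times\mathbb R^n). \tag{3.10}$$

*Along any subsequence satisfying (3.10), we have $z_k(T)\to\hat z(S)$, and the limit $(S,\hat t,\hat z)$ is a normalized parametrized BV solution for $\ell$.*

*Proof.* By (3.4), (3.5) and the homogeneity of $\mathfrak p(\cdot,w)$,

$$\hat t_k'+\langle\hat w_k,\hat z_k'\rangle=1,\qquad\hat t_k'\,d(\hat w_k)=\varepsilon_k|\hat z_k'|,\qquad\mathfrak p(\hat z_k',\hat w_k)=\langle\hat w_k,\hat z_k'\rangle\qquad\text{in }(0,S_k). \tag{3.11}$$

In particular, $\hat t_k'+c_{\mathcal R}|\hat z_k'|\le1$ with $\hat t_k'\ge0$. The curves $(\hat t_k,\hat z_k)$ therefore have a common Lipschitz constant, and they all start at $(0,z_0)$. The numbers $S_k\ge T$ are bounded by Lemma 3.1. Hence a subsequence satisfies (3.10).

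Consider any such subsequence. The curves converge uniformly on $[0,S]$, and the common Lipschitz bound gives

$$(T,z_k(T))=(\hat t_k,\hat z_k)(S_k)\to(\hat t,\hat z)(S).$$

Thus (3.6) holds. Since $\ell_k\to\ell$ uniformly, we also have $\hat w_k\to\hat w$ and $d(\hat w_k)\to d(\hat w)$ uniformly on $[0,S]$.

Fix $S'<S$, so that (3.11) holds in $(0,S')$ for large $k$. The product of a uniformly convergent sequence and a weakly-$*$ convergent sequence converges weakly-$*$ in $L^\infty(0,S')$. Hence the first two identities in (3.11) yield the first two in (3.9). By (3.1), the third identity in (3.11) implies

$$\langle\xi+d(\hat w_k)u,\hat z_k'\rangle\le\langle\hat w_k,\hat z_k'\rangle\qquad\text{for all }\xi\in K,\ |u|\le1.$$

For fixed $(\xi,u)$, this inequality passes to the limit in the same way. Taking the supremum over a countable dense set of pairs $(\xi,u)$ gives $\mathfrak p(\hat z',\hat w)\le\langle\hat w,\hat z'\rangle$ a.e. in $(0,S')$. The opposite inequality is (3.1). As $S'<S$ was arbitrary, (3.9) follows. $\square$

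## 4 Reverse approximation

The main theorem requires the following property of one optimal solution.

**Assumption 4.1** ([KMS21, Assumption 5.2]). *The normalized parametrized BV solution $(S,\hat t,\hat z)$ satisfies $\hat t'\ge\delta$ a.e. in $(0,S)$ for some $\delta>0$.*

For such a solution, (3.9) gives $\hat w\in K$ and $\mathcal R(\hat z')=\langle\hat w,\hat z'\rangle$ a.e., that is, $\hat w\in\partial\mathcal R(\hat z')$. Moreover, $\hat t$ is bi-Lipschitz. Hence $z:=\hat z\circ\hat t^{-1}$ is Lipschitz continuous, $z(T)=\hat z(S)$, and

$$w=\ell-\nabla\mathcal E(z)\in\partial\mathcal R(\dot z)\quad\text{a.e. in }(0,T),\qquad z(0)=z_0. \tag{4.1}$$

**Theorem 4.2** (Reverse approximation). *Let $\ell,z\in H^1$ satisfy (4.1). For every $\varepsilon>0$ there are a load $\ell_\varepsilon\in H^1$ and a solution $z_\varepsilon\in H^2$ of (RIS$_\varepsilon$) with this load such that*

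$$w_\varepsilon(0)\in K,\qquad d(w_\varepsilon(T))\le\sqrt\varepsilon\,\|\dot z\|_{L^2},$$

*and such that $z_\varepsilon\to z$ and $\ell_\varepsilon\to\ell$ strongly in $H^1$ as $\varepsilon\searrow0$.*

*Proof.* Let $z_\varepsilon\in C^1([0,T];\mathbb R^n)$ solve

$$\varepsilon\dot z_\varepsilon=(\mathrm{id}-\Pi)(w+z-z_\varepsilon),\qquad z_\varepsilon(0)=z_0. \tag{4.2}$$

It exists by the Picard–Lindelöf theorem, because the right-hand side is continuous in time and globally Lipschitz continuous in $z_\varepsilon$. Put

$$e_\varepsilon:=z_\varepsilon-z,\qquad\ell_\varepsilon:=w-e_\varepsilon+\nabla\mathcal E(z_\varepsilon)\in H^1.$$

This is the load (1.1). The driving force of $(\ell_\varepsilon,z_\varepsilon)$ is $w_\varepsilon=w-e_\varepsilon$, so (4.2) is exactly (3.3). Thus $z_\varepsilon$ solves (RIS$_\varepsilon$) with load $\ell_\varepsilon$ and belongs to $H^2$.

We now have $w-e_\varepsilon-\varepsilon\dot z_\varepsilon\in\partial\mathcal R(\dot z_\varepsilon)$ and $w\in\partial\mathcal R(\dot z)$ a.e. Monotonicity yields $\langle e_\varepsilon+\varepsilon\dot e_\varepsilon+\varepsilon\dot z,\dot e_\varepsilon\rangle\le0$. Dividing by $\varepsilon$ and integrating, we find

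$$\frac{|e_\varepsilon(t)|^2}{2\varepsilon}+\int_0^t|\dot e_\varepsilon|^2\,\mathrm dr\le-\int_0^t\langle\dot z,\dot e_\varepsilon\rangle\,\mathrm dr\qquad\text{for all }t\in[0,T]. \tag{4.3}$$

Young's inequality gives $\|\dot e_\varepsilon\|_{L^2}\le\|\dot z\|_{L^2}$ and $\|e_\varepsilon\|_\infty\le\sqrt\varepsilon\|\dot z\|_{L^2}$. Therefore $e_\varepsilon\rightharpoonup0$ in $H^1$. The right-hand side of (4.3) at $t=T$ then tends to zero, so $e_\varepsilon\to0$ strongly in $H^1$.

Since $\nabla^2\mathcal E(z_\varepsilon)\to\nabla^2\mathcal E(z)$ uniformly, it follows that $\nabla\mathcal E(z_\varepsilon)\to\nabla\mathcal E(z)$ in $H^1$, and hence $\ell_\varepsilon\to\ell$ in $H^1$. Finally, (4.1) and continuity give $w(t)\in K$ for every $t$. Thus $w_\varepsilon(0)=w(0)\in K$ and $d(w_\varepsilon(T))\le|e_\varepsilon(T)|\le\sqrt\varepsilon\|\dot z\|_{L^2}$. $\square$

## 5 Viscous approximation of the optimal control problem

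In our notation, the last two constraints in (OCP) read $\hat w(0)\in K$ and $\hat w(S)\in K$. The regularized problem of [KMS21] is

$$\left.\begin{aligned}\min\quad&J_\varepsilon(z,\ell):=j(z(T))+\tfrac\beta2\|\ell\|_{H^1}^2\\ \text{s.t.}\quad&\ell\in H^1,\quad z\in H^2(0,T;\mathbb R^n)\text{ solves (RIS}_\varepsilon)\text{ with load }\ell,\\ &w(0)\in K,\quad d(w(T))\le\varepsilon^{1/8}.\end{aligned}\right\}\tag{vOCP$_\varepsilon$}$$

Let $m$ and $m_\varepsilon$ be the infima of (OCP) and (vOCP$_\varepsilon$). Both are finite. Indeed, $j$ is bounded below, and the constant load $\nabla\mathcal E(z_0)$ with the constant state $z_0$ is feasible for both problems, taking $S=T$ and $\hat t=\mathrm{id}$ in (OCP).

**Theorem 5.1** (Approximation of global minimizers; [KMS21, Theorem 6.3]). *Let the assumptions of Section 2 hold, and suppose that some global minimizer of (OCP) satisfies Assumption 4.1. Let $(z_\varepsilon^*,\ell_\varepsilon^*)$ be global minimizers of (vOCP$_\varepsilon$), with reparametrizations $(S_\varepsilon^*,\hat t_\varepsilon^*,\hat z_\varepsilon^*)$ as in (3.5). Then every sequence $\varepsilon\searrow0$ has a subsequence along which*

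$$\ell_\varepsilon^*\rightharpoonup\ell^*\ \text{ in }H^1,\qquad S_\varepsilon^*\to S^*,\qquad(\hat t_\varepsilon^*,\hat z_\varepsilon^*)\overset{*}{\rightharpoonup}(\hat t^*,\hat z^*)\ \text{ in }W^{1,\infty}(0,S^*;\mathbb R\times\mathbb R^n). \tag{5.1}$$

*Whenever (5.1) holds along a sequence $\varepsilon\searrow0$, the limit $(S^*,\hat t^*,\hat z^*,\ell^*)$ is a global minimizer of (OCP), and $\ell_\varepsilon^*\to\ell^*$ strongly in $H^1$ along that sequence.*

*Proof.* The minimizer satisfying Assumption 4.1 yields a pair $(\ell,z)$ with (4.1) and $j(z(T))+\frac\beta2\|\ell\|_{H^1}^2=m$. Its approximations from Theorem 4.2 are feasible for (vOCP$_\varepsilon$) when $\varepsilon$ is small, and their objective values tend to $m$. Hence

$$\limsup_{\varepsilon\searrow0}m_\varepsilon\le m. \tag{5.2}$$

As $j$ is bounded below, $\ell_\varepsilon^*$ stays bounded in $H^1$ as $\varepsilon\searrow0$. Weak compactness and Proposition 3.3 provide a subsequence with (5.1).

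Now let (5.1) hold along any sequence. By Proposition 3.3, $(S^*,\hat t^*,\hat z^*)$ is a normalized parametrized BV solution for $\ell^*$, and $z_\varepsilon^*(T)\to\hat z^*(S^*)$. Since the loads converge uniformly, $w_\varepsilon^*(0)\to\hat w^*(0)$ and $w_\varepsilon^*(T)\to\hat w^*(S^*)$. The constraints in (vOCP$_\varepsilon$) force both limits to lie in $K$. So $(S^*,\hat t^*,\hat z^*,\ell^*)$ is feasible for (OCP). The continuity of $j$, the weak lower semicontinuity of the norm and (5.2) give

$$m\le J(S^*,\hat z^*,\ell^*)\le\liminf m_\varepsilon\le\limsup m_\varepsilon\le m.$$

The limit is therefore optimal, and $J_\varepsilon(z_\varepsilon^*,\ell_\varepsilon^*)\to J(S^*,\hat z^*,\ell^*)$. Because $j(z_\varepsilon^*(T))\to j(\hat z^*(S^*))$, we obtain $\|\ell_\varepsilon^*\|_{H^1}\to\|\ell^*\|_{H^1}$. Together with weak convergence, this gives strong convergence. $\square$

**Remark 5.2.** The minimizers of (vOCP$_\varepsilon$) in the statement do exist. For fixed $\varepsilon$, the loads of a minimizing sequence are bounded in $H^1$, and the states are bounded in $W^{1,\infty}$ by Lemma 3.1 and (3.3). Along a subsequence, both converge uniformly and the loads converge weakly in $H^1$. The limit satisfies the integrated form of (3.3) and the two constraints on $w$. It is optimal by lower semicontinuity.

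## A Appendix: Reverse approximation of solutions with jumps

The proof of the main theorem is complete. We now show that the construction of Section 4 also handles jumps, once each jump is given a small amount of physical time. The additional hypothesis below is part of [KMS21, Assumption 5.1(a)].

**Theorem A.1.** *In addition to the assumptions of Section 2, let $\nabla^2\mathcal E$ be Lipschitz continuous on bounded sets. Then the conclusions of Theorem 5.1 hold without any assumption on the minimizers of (OCP).*

*Proof.* The assumption on the minimizers was used only to obtain (5.2). It thus suffices to fix an arbitrary feasible point $(S,\hat t,\hat z,\ell)$ of (OCP) and prove that $\limsup_{\varepsilon\searrow0}m_\varepsilon\le J(S,\hat z,\ell)$.

*(i) A bounded multiplier.* We first derive the multiplier form of the system (cf. [MRS12]) together with a bound on the multiplier. By the third identity in (3.9), the inequalities

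$$\langle\Pi\hat w,\hat z'\rangle\le\mathcal R(\hat z'),\qquad\langle\hat w-\Pi\hat w,\hat z'\rangle\le d(\hat w)|\hat z'|$$

are equalities a.e. The first equality means $\Pi\hat w\in\partial\mathcal R(\hat z')$. Where $d(\hat w)>0$, (3.9) gives $\hat t'=0$ and $1=\langle\hat w,\hat z'\rangle\le|\hat w||\hat z'|$. At these points, the second equality implies $\hat w-\Pi\hat w=\lambda\hat z'$ with $\lambda:=d(\hat w)/|\hat z'|\le d(\hat w)|\hat w|$. Setting $\lambda:=0$ elsewhere, we obtain

$$0\le\lambda\in L^\infty(0,S),\qquad\lambda\hat t'=0,\qquad\hat w-\lambda\hat z'\in\partial\mathcal R(\hat z')\quad\text{a.e.} \tag{A.1}$$

*(ii) A new time scale.* Fix $\rho\in(0,T/S)$ and let $\varepsilon\in(0,1]$. Constants $C$ may depend on $\rho$ and on the feasible point, but not on $\varepsilon$. We suppress the dependence of the auxiliary objects $b,\theta,\tau,e,g$ on $\varepsilon$. Define

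$$b:=\frac{\rho\varepsilon}{\varepsilon+\rho\lambda},\qquad\theta:=1-\frac1T\int_0^Sb\,\mathrm dr,\qquad\tau(s):=\theta\,\hat t(s)+\int_0^sb\,\mathrm dr.$$

We have $b\le\rho$, and $b$ is bounded away from zero for fixed $\varepsilon$. Hence $0<1-\rho S/T\le\theta\le1$, and $\tau$ is a bi-Lipschitz map of $[0,S]$ onto $[0,T]$ with

$$\theta\hat t'\le\tau'\le\hat t'+\rho\le1+\rho,\qquad\frac{\varepsilon}{\tau'}=\lambda+\frac{\varepsilon}{\theta\hat t'+\rho}\le C\qquad\text{a.e.} \tag{A.2}$$

To verify the identity, note that $\tau'=\theta\hat t'+\rho$ where $\lambda=0$, whereas $\hat t'=0$ and $\tau'=b$ where $\lambda>0$.

*(iii) The viscous pair.* In analogy with (4.2), let $z_\varepsilon$ solve

$$\varepsilon\dot z_\varepsilon=(\mathrm{id}-\Pi)\big((\hat w+\hat z)\circ\tau^{-1}-z_\varepsilon\big),\qquad z_\varepsilon(0)=z_0,$$

and put

$$e:=z_\varepsilon\circ\tau-\hat z,\qquad w_\varepsilon:=(\hat w-e)\circ\tau^{-1},\qquad\ell_\varepsilon:=w_\varepsilon+\nabla\mathcal E(z_\varepsilon).$$

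Then $(\ell_\varepsilon,z_\varepsilon)$ satisfies (3.3). Since $\hat z'+e'=(\dot z_\varepsilon\circ\tau)\tau'$, (3.2) gives

$$\hat w-e-\frac\varepsilon{\tau'}(\hat z'+e')\in\partial\mathcal R(\hat z'+e')\quad\text{a.e.}$$

We compare this with (A.1). Monotonicity and the identity in (A.2) yield

$$\Big\langle e+\frac\varepsilon{\tau'}e'+\frac{\varepsilon\,\hat z'}{\theta\hat t'+\rho},\,e'\Big\rangle\le0.$$

As $e(0)=0$, we arrive at the counterpart of (4.3):

$$\frac{|e(s)|^2}{2\varepsilon}+\int_0^s\frac{|e'|^2}{\tau'}\,\mathrm dr\le-\int_0^s\frac{\langle\hat z',e'\rangle}{\theta\hat t'+\rho}\,\mathrm dr\qquad\text{for all }s\in[0,S]. \tag{A.3}$$

Since $\tau'\le1+\rho$, this gives first $\|e'\|_{L^2}\le C$ and then $\|e\|_\infty\le C\sqrt\varepsilon$. Hence $e'\rightharpoonup0$ in $L^2$ as $\varepsilon\searrow0$. The functions

$$\mathbf 1_{(0,s)}\,\frac{\hat z'}{\vartheta\hat t'+\rho},\qquad(s,\vartheta)\in[0,S]\times[0,1],$$

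depend continuously on $(s,\vartheta)$ in $L^2$, so they form a compact set. A bounded weakly null sequence tends to zero uniformly when tested against a compact set. The right-hand side of (A.3) therefore tends to zero uniformly in $s$, and

$$\frac{\|e\|_\infty^2}{\varepsilon}+\int_0^S\frac{|e'|^2}{\tau'}\,\mathrm ds\to0. \tag{A.4}$$

*(iv) The cost.* We have $\ell_\varepsilon\circ\tau=\hat\ell+g$, where $g:=\nabla\mathcal E(\hat z+e)-\nabla\mathcal E(\hat z)-e$ tends to zero uniformly. Its derivative is

$$g'=\nabla^2\mathcal E(\hat z+e)e'-e'+\big(\nabla^2\mathcal E(\hat z+e)-\nabla^2\mathcal E(\hat z)\big)\hat z'.$$

The local Lipschitz continuity of $\nabla^2\mathcal E$ gives $|g'|\le C(|e'|+|e|)$. As $1/\tau'\le C/\varepsilon$ by (A.2), it follows from (A.4) that

$$\int_0^S\frac{|g'|^2}{\tau'}\,\mathrm ds\to0. \tag{A.5}$$

Because $\hat t$ is monotone and Lipschitz continuous, the substitution rule $\int_0^s(f\circ\hat t)\,\hat t'\,\mathrm dr=\int_0^{\hat t(s)}f\,\mathrm dt$ holds for every integrable Borel function $f$. Applied to a Borel representative of $\dot\ell$, it shows that $\hat\ell'=(\dot\ell\circ\hat t)\,\hat t'$ a.e. Applied to $|\dot\ell|^2$ and $|\ell|^2$, it gives, together with (A.2),

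$$\int_0^S\frac{|\hat\ell'|^2}{\tau'}\,\mathrm ds\le\frac{\|\dot\ell\|_{L^2}^2}{1-\rho S/T},\qquad\int_0^S|\hat\ell|^2\tau'\,\mathrm ds\le\|\ell\|_{L^2}^2+\rho S\|\ell\|_\infty^2. \tag{A.6}$$

The function $\ell_\varepsilon=(\hat\ell+g)\circ\tau^{-1}$ is absolutely continuous, and the change of variables $t=\tau(s)$ yields

$$\|\ell_\varepsilon\|_{H^1}^2=\int_0^S\Big(|\hat\ell+g|^2\,\tau'+\frac{|\hat\ell'+g'|^2}{\tau'}\Big)\mathrm ds<\infty. \tag{A.7}$$

Thus $\ell_\varepsilon\in H^1$ and $z_\varepsilon\in H^2$. Moreover, $w_\varepsilon(0)=\hat w(0)\in K$, and $\hat w(S)\in K$ implies $d(w_\varepsilon(T))\le|e(S)|\le C\sqrt\varepsilon$. So $(z_\varepsilon,\ell_\varepsilon)$ is feasible for (vOCP$_\varepsilon$) when $\varepsilon$ is small. Its final state $z_\varepsilon(T)=\hat z(S)+e(S)$ tends to $\hat z(S)$. From (A.5)–(A.7), the uniform convergence $g\to0$ and the triangle inequality in $L^2$, we conclude that

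$$\limsup_{\varepsilon\searrow0}m_\varepsilon\le j(\hat z(S))+\frac\beta2\Big(\|\ell\|_{L^2}^2+\rho S\|\ell\|_\infty^2+\frac{\|\dot\ell\|_{L^2}^2}{1-\rho S/T}\Big).$$

The left-hand side does not depend on $\rho$, and the right-hand side tends to $J(S,\hat z,\ell)$ as $\rho\searrow0$. $\square$
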